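\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spans}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Sharp Error Constants for Gradient-Based Dimension Reduction: An Application to Emulation with Log-Concave Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulators with many inputs are often emulated through a few linear combinations of those inputs. Liu and Guillas bounded the resulting error by gradient eigenvalues times an unspecified constant. Published values of this constant require uniformly log-concave inputs or grow with the number $m$ of inputs. We bound it for independent log-concave inputs by the Poincar\'e constant of an explicit one-dimensional model, which involves the structural dimension $d$ but not $m$. For identically distributed inputs, this determines the optimal constant up to a universal factor for every log-concave marginal law. It also characterizes the laws for which the constant is finite, and those for which it stays bounded in $d$. For a broad symmetric class we obtain the exact leading term. For example, the optimal constant is asymptotic to $c_p d^{1-2/p}$ for marginal densities proportional to $\exp(-|x|^p)$ with $p>2$, where $c_p$ is the Poincar\'e constant of one input. It is asymptotic to $d/\pi^2$ on the unit cube. Both limits are uniform in $m$, and no other choice of $d$-dimensional subspace admits a smaller constant. The upper bound extends to inputs coupled through a few linear observations, and to estimated subspaces without an eigenvalue gap.
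\end{abstract}

\section{Introduction}

A simulator with hundreds or thousands of uncertain inputs can rarely be run often enough to train an emulator on all of them. A common remedy is to replace the input $\X\in\R^m$ by $\B^T\X$, where $\B$ has $d$ orthonormal columns and $1\le d<m$. The active subspace method \cite{CDW} and gradient-based kernel dimension reduction (gKDR) \cite{FL} both take these columns to be leading eigenvectors of a matrix of averaged gradient products. Liu and Guillas \cite{LG} combined gKDR with Gaussian process emulation. They bounded the error of the reduction, first for exact eigenvectors (their Proposition 1) and then for estimated ones (their Proposition 2). Both bounds rest on the inequality
\begin{equation}\label{sub}
\E\big(G(\X)-\E[G(\X)\mid\B^T\X]\big)^2\le C_1\E\big|(\I-\B\B^T)\nabla G(\X)\big|^2,
\end{equation}
in which $C_1$ is left unspecified. Since $\B$ depends on the simulator and on the data, the inequality is needed for all $\B$. We write $C_*(d)$ for the smallest constant that works for all $\B$ and all $G$. Small trailing eigenvalues certify a small error only once $C_*(d)$ is known.

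Gaussian inputs are well understood \cite{ZCPM}. Teixeira Parente et al.\ \cite{TWW} pointed out that in general the constant is governed by the conditional laws of $\X$ given $\B^T\X$. They showed that it is infinite for independent exponential inputs, and proposed enlarging the class of laws for which bounds are available. The known bounds include $1/\alpha$ for an $\alpha$-uniformly convex potential, its extension to bounded perturbations \cite{ZCLSM}, and the diameter bound of Payne and Weinberger \cite{PW}. The last gives $m/\pi^2$ on the unit cube. For the marginal density proportional to $e^{-x^4}$, perturbing each coordinate gives a constant exponential in $m$.

Related conditional laws have been studied in probability. Conditioning on the sum of the coordinates gives the conservative spin systems of \cite{BM,MO}, and Barthe and Klartag \cite{BK} treat even perturbations of product measures and certain central sections. The recently proved Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL}) identifies the Poincar\'e constant of a log-concave law with its largest directional variance, up to a universal factor. It does not evaluate that variance for a conditional law, nor does it give leading constants, and we do not use it.

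We attach two explicit sequences to independent log-concave inputs. The number $\kappa_N$ measures how far one can move $N$ inputs before the convexity of their potentials is felt, and $\Lambda_N$ is the Poincar\'e constant of an associated law on the real line. Our main result is
\[
\sqrt{C_*(d)}\le\sqrt{\Lambda_N}+25\sqrt{\frac{\kappa_1N}{N-d}},\qquad d<N\le 2d .
\]
For every identically distributed log-concave input, we deduce that $\kappa_d/50\le C_*(d)\le1600\,\kappa_d$. For boxes and for a class of symmetric marginals, we deduce that $C_*(d)/\Lambda_{d+1}\to1$ as $\Lambda_{d+1}/\kappa_1\to\infty$. In these cases the worst conditional law is, to leading order, the law along a diagonal of $d+1$ inputs. The main new tool is a covariance inequality which assigns to each input a leverage between zero and one. The leverages sum to $d$, and inputs of small leverage cannot carry large fluctuations.

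Sections \ref{sec:gkdr} and \ref{sec:inputs} give the background on gKDR and on log-concave laws. Section \ref{sec:main} proves the error bounds and their optimality. Section \ref{sec:ex} works out two families of inputs, and Section \ref{sec:dis} describes what remains open.

\section{Gradient-based kernel dimension reduction}\label{sec:gkdr}

Let $Y$ be the output, and let $k_{\mathcal Y}$ be a bounded kernel with reproducing kernel Hilbert space $\mathcal H_{\mathcal Y}$. Assume that $F(x)=\E[k_{\mathcal Y}(\cdot,Y)\mid\X=x]$ is continuously differentiable with square integrable derivatives. The gKDR matrix and its mean are
\[
\M_{ij}(x)=\langle\partial_iF(x),\partial_jF(x)\rangle_{\mathcal H_{\mathcal Y}},\qquad\bar\M=\E[\M(\X)].
\]
Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\bar\M$, and let $\W_1$ hold $d$ leading eigenvectors. For $g\in\mathcal H_{\mathcal Y}$, the function $G(x)=\E[g(Y)\mid\X=x]=\langle g,F(x)\rangle$ satisfies
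\begin{equation}\label{dom}
\nabla G(x)\nabla G(x)^T\preceq\|g\|_{\mathcal H_{\mathcal Y}}^2\,\M(x)
\end{equation}
by the Cauchy--Schwarz inequality. For a bounded deterministic simulator $Y=G(\X)$ and the linear kernel, $\bar\M=\E[\nabla G\nabla G^T]$ is the active subspace matrix.

In practice $\bar\M$ is replaced by a symmetric estimate $\tilde\M_n$ built from $n$ runs, with $d$ leading eigenvectors $\tilde\W_1$. The analysis in \cite{LG} assumes $\lambda_d>\lambda_{d+1}$ and starts from the rate
\begin{equation}\label{rate}
e_n:=\|\tilde\M_n-\bar\M\|_F=O_p(n^{-\varrho}),\qquad\varrho=\min\Big\{\frac13,\frac{2\beta+1}{4\beta+4}\Big\},
\end{equation}
obtained in \cite{FL} under a smoothness condition of order $\beta$. Our bounds are stated in terms of $e_n$, so they apply to any estimator. We do not require the eigenvectors of $\M(x)$ to be constant in $x$.

\section{Log-concave input distributions}\label{sec:inputs}

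Unless stated otherwise, the inputs are independent, and $X_i$ has density $e^{-V_i}$ with $V_i$ convex on an open interval $I_i$ and infinite elsewhere. We write $V_i'$ for the right derivative. In \eqref{sub}, $G$ ranges over functions that are locally Lipschitz in the interior of the support, with $G$ and $\nabla G$ square integrable. For a law $\nu$ on an affine space, the Poincar\'e constant $C_P(\nu)$ is the least $C$ such that $\Var_\nu f\le C\E_\nu|\nabla f|^2$ for all such $f$, the gradient being taken within that space.

\subsection{Classical tools}

We use four facts about a probability law $\nu=e^{-\Phi}dx$ on a Euclidean space.
\begin{enumerate}
\item[(T1)] Marginals of a log-concave function are log-concave (Pr\'ekopa's theorem; see \cite{BL}).
\item[(T2)] If $\Phi-t|x|^2/2$ is convex and $t>0$, then $C_P(\nu)\le1/t$ \cite{BL}.
\item[(T3)] Suppose $\Phi$ is smooth and let $L=\Delta-\nabla\Phi\cdot\nabla$. For $u\in C_c^\infty$,
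\[
\E(Lu)^2=\E\big[\|\nabla^2u\|_F^2+\nabla u^T\nabla^2\Phi\,\nabla u\big].
\]
The functions $Lu$ are dense among the mean-zero elements of $L^2(\nu)$ \cite{CFM}.
\item[(T4)] Suppose $\E_\nu f=0$ and $\E_\nu[(1+|x|)|f|]<\infty$. Then $\nu$ is a mixture of probability laws, called needles, under each of which $f$ has mean zero. Each needle is a point mass, or lives on a line with density $e^{-\Phi}$ times a log-concave function. This is \cite[Theorem 1.2]{K}, applied to Lebesgue measure and the function $fe^{-\Phi}$.
\end{enumerate}

We also use a standard regularization. Given a convex function, take its infimal convolution with $n|\cdot|$ and mollify at scale $n^{-2}$. For large $n$ the result is smooth and convex, with bounded first and second derivatives. We call such a function \emph{regular}. These approximations have a common affine minorant and converge pointwise, except possibly on the boundary of the domain. In the presence of a Gaussian factor, the corresponding densities and all their moments therefore converge.

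\subsection{A one-dimensional model}

Set $\omega_i(0)=0$ and, for $r>0$,
\[
\omega_i(r)=\frac r2\,\inf\big\{V_i'(x+r)-V_i'(x-r):x\pm r\in I_i\big\},\qquad\inf\emptyset=\infty .
\]
Let $w_i$ be the supremum of the affine minorants of $q\mapsto\omega_i(\sqrt q)$ on $[0,\infty)$. It is convex and nondecreasing, $w_i(0)=0$, and
\begin{equation}\label{mono}
\big(V_i'(x)-V_i'(x')\big)(x-x')\ge4w_i\big((x-x')^2/4\big),\qquad x,x'\in I_i .
\end{equation}
For an integer $N\ge1$, define
\begin{align*}
\Omega_N(q)&=\min\Big\{\sum_iw_i(q_i):q_i\ge0,\ \sum_iq_i=q,\ \text{at most $N$ of the $q_i$ are nonzero}\Big\},\\
\kappa_N&=\sup\{q:\Omega_N(q)\le1\}.
\end{align*}
By convexity of the $w_i$, the ratio $\Omega_N(q)/q$ is nondecreasing. The sequence $\kappa_N$ is nondecreasing and subadditive. For identically distributed inputs and $N\le m$,
\begin{equation}\label{iid}
\Omega_N(q)=Nw(q/N),\qquad\kappa_N=N\sup\{q:w(q)\le1/N\}.
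\end{equation}

A \emph{drift} is a nondecreasing function $\gamma:(0,\infty)\to[0,\infty]$ that is finite near $0$ and not identically zero. Put
\[
\rho_\gamma(s)=\exp\Big(-\int_0^s\gamma\Big),\qquad
\Lambda(\gamma)=\sup_f\frac{\int_0^\infty f^2\rho_\gamma}{\int_0^\infty (f')^2\rho_\gamma},
\]
where $f$ is bounded and Lipschitz with $f(0)=0$. Then $\Lambda(\gamma)$ is the Poincar\'e constant of the density proportional to $\rho_\gamma(|s|)$ on $\R$. Indeed $\Var f\le\E(f-f(0))^2$, with equality for odd $f$. When $\kappa_1<\infty$, our model is
\[
\gamma_N(s)=\Omega_N(s^2)/s,\qquad\Lambda_N=\Lambda(\gamma_N).
\]

\begin{lemma}\label{lem:model}
Let $\gamma$ be a drift.
\begin{enumerate}
\item[(a)] Increasing $\gamma$ does not increase $\Lambda(\gamma)$, and $\Lambda(\gamma)\ge\frac13(\int_0^\infty\rho_\gamma)^2$.
\item[(b)] For $c>0$ and $\delta\ge0$, let $\tilde\gamma$ vanish on $(0,\delta]$ and equal $\min\{c,\gamma(s-\delta)\}$ for $s>\delta$. Then $\sqrt{\Lambda(\tilde\gamma)}\le\sqrt{\Lambda(\gamma)}+2/c+\delta$.
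\item[(c)] If $\kappa_1<\infty$, then $\kappa_N/5\le\Lambda_N\le7\kappa_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Testing with $f(\min\{s,s_0\})$ shows that
\begin{equation}\label{restr}
\int_0^{s_0}f^2\rho_\gamma\le\Lambda(\gamma)\int_0^{s_0}(f')^2\rho_\gamma\qquad\text{for every }s_0 .
\end{equation}
Increasing $\gamma$ multiplies $\rho_\gamma$ by a nonincreasing function, which is a mixture of indicators of intervals $[0,s_0]$. This proves the first claim. For the second, let $f$ tend to the identity and use $\int s^2\rho_\gamma\ge\frac13(\int\rho_\gamma)^3$, which holds because $\rho_\gamma\le1$.

(b) Let $\hat\gamma=\min\{c,\gamma\}$, and let $s_0\in[0,\infty]$ be the point where $\gamma$ reaches $c$. With norms in $L^2(\rho_{\hat\gamma})$, integration by parts gives
\[
c\int_{s_0}^\infty f^2\rho_{\hat\gamma}\le\int_0^\infty f^2\hat\gamma\rho_{\hat\gamma}=2\int_0^\infty ff'\rho_{\hat\gamma}\le2\|f\|\|f'\|.
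\]
Together with \eqref{restr}, this yields $\|f\|^2\le\Lambda(\gamma)\|f'\|^2+(2/c)\|f\|\|f'\|$. Hence $\sqrt{\Lambda(\hat\gamma)}\le\sqrt{\Lambda(\gamma)}+2/c$.

For the shift, write $f=f_1+f_2$ with $f_1(s)=f(\min\{s,\delta\})$. We have $f_1^2\le\delta\int_0^\delta(f')^2$, and $f_2$ vanishes on $[0,\delta]$. The triangle and Cauchy--Schwarz inequalities, followed by (a), give
\[
\Lambda(\tilde\gamma)\le\delta\Big(\delta+\int_0^\infty\rho_{\hat\gamma}\Big)+\Lambda(\hat\gamma)\le\big(\sqrt{\Lambda(\hat\gamma)}+\delta\big)^2 .
\]

(c) For $s<\sqrt{\kappa_N}$ we have $\gamma_N(s)\le s/\kappa_N$. Thus $\int\rho_{\gamma_N}\ge\frac56\sqrt{\kappa_N}$, and (a) gives the lower bound. For $s>\sqrt{\kappa_N}$ we have $\gamma_N(s)\ge\kappa_N^{-1/2}$. The drift that is zero up to $\sqrt{\kappa_N}$ and infinite beyond has $\Lambda=4\kappa_N/\pi^2$. Apply (b) to it with $c=\kappa_N^{-1/2}$ and $\delta=0$. Then (a) gives $\Lambda_N\le(2/\pi+2)^2\kappa_N\le7\kappa_N$.
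\end{proof}

The next comparison principle is due to Chen and Wang \cite{CW}; see also \cite{AN}. We include a proof of the version we need.

\begin{lemma}\label{lem:comp}
Let $e^{-\Psi}$ be a probability density on a Euclidean space, where $\Psi$ is smooth with bounded Hessian. Let $\gamma$ be a bounded drift. Suppose that
\[
\tfrac12\langle\nabla\Psi(z)-\nabla\Psi(z'),e\rangle\ge\gamma(s)
\]
whenever $z-z'=2se$ with $s>0$ and $|e|=1$. Then $C_P(e^{-\Psi})\le\Lambda(\gamma)$.
\end{lemma}

\begin{proof}
Fix $0<\lambda<1/\Lambda(\gamma)$ and solve $(\rho_\gamma\phi')'=-\lambda\rho_\gamma\phi$ with $\phi(0)=0$ and $\phi'(0)=1$. If $\phi'$ had a first zero $s_1$, then $f=\phi(\min\{\cdot,s_1\})$ would satisfy $\int(f')^2\rho_\gamma\le\lambda\int f^2\rho_\gamma$, which is impossible. So $\phi'$ is positive and locally Lipschitz, and $\phi''-\gamma\phi'=-\lambda\phi$ almost everywhere.

Run two copies of $dZ_\tau=-\nabla\Psi(Z_\tau)d\tau+\sqrt2\,dW_\tau$ under the reflection coupling \cite{LR}, merging them when they meet. Until then, half their distance satisfies $ds_\tau=\sqrt2\,d\tilde W_\tau-b_\tau d\tau$, where $\tilde W$ is a real Brownian motion and $b_\tau\ge\gamma(s_\tau)$. By It\^o's formula, $e^{\lambda\tau}\phi(s_\tau)$ is a nonnegative local supermartingale, so $\E\phi(s_\tau)\le e^{-\lambda\tau}\phi(s_0)$.

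Let $f\in C_c^\infty$ have mean zero, and let $P_\tau$ be the semigroup of the diffusion. Since $|f(z)-f(z')|\le C_f\phi(|z-z'|/2)$, the oscillation of $P_\tau f$ on the support of $f$ is $O(e^{-\lambda\tau})$. Therefore $\int fP_\tau f\,e^{-\Psi}=O(e^{-\lambda\tau})$, and the spectral measure of $f$ is carried by $[\lambda,\infty)$. Such $f$ are dense among mean-zero functions, so the spectral gap is at least $\lambda$.
\end{proof}

\section{Error of the reduced simulator}\label{sec:main}

Fix $\B$ and a slice $\mathcal S=\{x:\B^Tx=u\}$ that meets the interior of the support. The conditional law $\nu$ of $\X$ on $\mathcal S$ has density proportional to $\exp(-\sum_iV_i(x_i))$. Any bound on $C_P(\nu)$ that holds for all such slices is a bound on $C_*(d)$, by integration over $u$. We obtain one in three steps.

\medskip\noindent{\bf Step 1.} Observe $\X$ through Gaussian noise, and bound the posterior covariance by means of leverages.

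\noindent{\bf Step 2.} Deduce that the potential of the noisy observation is nearly as convex as the one-dimensional model.

\noindent{\bf Step 3.} Apply Lemma \ref{lem:comp} and remove the noise.
\medskip

Decomposing a law by Gaussian noise is the idea behind stochastic localization \cite{E} and the two-scale argument of \cite{BB}. Splitting the identity (T3) by coordinates, as we do in Step 1, goes back to Helffer \cite{H}.

\subsection{Leverages of the inputs}

We begin with an inequality on a single needle.

\begin{lemma}\label{lem:needle}
Let $A$ be a regular convex function on $\R$. Let $s$ be a random variable whose density is $e^{-A(s)-s^2/2}$ times a log-concave function, and put $p=\Cov(s,A'(s))$. Then $p+\Var s\le1$. Moreover, for every constant $c$ and every smooth $v$ with $v$ and $v'$ bounded,
\[
pc^2\le6\E[A''v^2]+\tfrac65\E\big[(v-c)^2+4(v')^2\big].
\]
\end{lemma}

\begin{proof}
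By regularization we may assume that the density is $\rho=e^{-\varphi}$, where $\varphi$ is smooth, $\varphi''$ is bounded and $\varphi''\ge1+A''$. Let $\bar s$ be the mean. The Stein kernel
\[
\tau(s)=\frac1{\rho(s)}\int_s^\infty(y-\bar s)\rho(y)\,dy
\]
is positive and satisfies $\Cov(s,f(s))=\E[\tau f']$. The function $(1-\tau)\rho$ vanishes at $\pm\infty$. Its derivative is $(s-\bar s-\varphi')\rho$, and the first factor is nonincreasing. Hence $\tau\le1$. The first claim follows from
\[
1=\Cov(s,\varphi')=\E[\tau\varphi'']\ge\E\tau+\E[\tau A'']=\Var s+p .
\]

Next, $\tau'=\tau\varphi'-(s-\bar s)$ grows at most linearly, and differentiation gives $(\tau'\rho)'=(\tau\varphi''-1)\rho$. Put $f=v-c$, multiply this identity by $(1+\tau)f^2$ and integrate by parts:
\[
\E\big[(\tau\varphi''-1)(1+\tau)f^2\big]
=-\E\big[(\tau')^2f^2+2(1+\tau)\tau'ff'\big]
\le\E\big[(1+\tau)^2(f')^2\big]\le4\E(f')^2 .
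\]
Since $(\tau\varphi''-1)(1+\tau)\ge\tau A''-1$, we obtain $\E[\tau A''f^2]\le\E[f^2+4(f')^2]$. To finish, multiply $c^2\le6v^2+\frac65f^2$ by $\tau A''$, take expectations and use $\tau\le1$.
\end{proof}

Fix $t>0$. Let $\X\sim\nu$ and $Z=\X+t^{-1/2}\xi$, where $\xi$ is an independent standard Gaussian vector parallel to $\mathcal S$. Write $e^{-\Psi}$ for the density of $Z$ on $\mathcal S$. Given $Z=z$, the law $\nu_z$ of $\X$ has potential
\[
\Phi(x)=\sum_iV_i(x_i)+\frac t2|x-z|^2,\qquad x\in\mathcal S .
\]
Let $a(z)\in\R^m$ be its mean and $\Sigma(z)$ its $m\times m$ covariance matrix. For $e$ parallel to $\mathcal S$, differentiation under the integral gives
\begin{equation}\label{deriv}
\nabla\Psi(z)=t(z-a(z)),\qquad\partial_ea(z)=t\Sigma(z)e .
\end{equation}
By (T2) we have $t\Sigma\preceq\I$, so $\Psi$ is convex with bounded Hessian.

\begin{lemma}\label{lem:lev}
For each $z\in\mathcal S$ there are numbers $p_i,h_i\ge0$ such that
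\begin{gather}
p_i+h_i+t\Sigma_{ii}=1,\qquad\sum_{i=1}^mh_i=d,\label{lev}\\
t\Sigma\preceq\I-\tfrac17\diag(p_1,\dots,p_m),\label{cov}\\
\Sigma_{ii}\le2\kappa_1 .\label{var}
\end{gather}
Furthermore, for all $z,z'\in\mathcal S$,
\begin{equation}\label{means}
4\sum_iw_i\Big(\frac{(a_i(z)-a_i(z'))^2}{4}\Big)\le\langle\nabla\Psi(z)-\nabla\Psi(z'),z-z'\rangle .
\end{equation}
\end{lemma}

For standard Gaussian inputs, the $h_i$ constructed below are the diagonal entries of $\B\B^T$. This is why we call them leverages.

\begin{proof}
Suppose first that the $V_i$ are regular convex functions on $\R$. To prove \eqref{lev} and \eqref{cov} we may rescale so that $t=1$. Expectations refer to $\nu_z$. Define
\[
p_i=\Cov(X_i,V_i'(X_i))\ge0,\qquad h_i=1-p_i-\Sigma_{ii}.
\]
Integration by parts on $\mathcal S$ gives $\sum_i(p_i+\Sigma_{ii})=\E\langle\X-a,\nabla\Phi\rangle=m-d$. Thus $\sum_ih_i=d$.

Fix $i$ and apply (T4) to $x_i-a_i$. Every needle gives $X_i$ the mean $a_i$, so $p_i$ and $\Sigma_{ii}$ are the averages of the corresponding quantities on the needles. On a needle $x^0+se$ with $|e|=1$, apply Lemma \ref{lem:needle} with $A(s)=V_i(x_i^0+se_i)$. There,
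\[
\Cov(s,A')=\Cov(X_i,V_i'),\qquad\Var X_i\le\Var s,\qquad A''\le V_i'' .
\]
Point masses contribute zero to both $p_i$ and $\Sigma_{ii}$. Averaging the first claim of the lemma gives $h_i\ge0$. Now take $v\in C_c^\infty(\mathcal S)$, and use the same constant $c=\E v$ on every needle. Averaging the second claim and applying (T2), we find
\[
p_i(\E v)^2\le6\E[V_i''v^2]+\tfrac65\big(\Var v+4\E|\nabla v|^2\big)\le6\E\big[V_i''v^2+|\nabla v|^2\big].
\]

For $u\in C_c^\infty(\mathcal S)$, let $v_1,\dots,v_m$ be the coordinates in $\R^m$ of its gradient along $\mathcal S$. Then $\|\nabla^2u\|_F^2=\sum_i|\nabla v_i|^2$. By (T3) and the last display,
\begin{equation}\label{boch}
\E(Lu)^2=\sum_i\E\big[(1+V_i'')v_i^2+|\nabla v_i|^2\big]\ge\sum_i\Big(1+\frac{p_i}6\Big)(\E v_i)^2 .
\end{equation}
Consequently, for $\theta\in\R^m$,
\[
\E\big[\langle\theta,\X-a\rangle(-Lu)\big]=\sum_i\theta_i\E v_i\le\Big(\sum_i\frac{\theta_i^2}{1+p_i/6}\Big)^{1/2}\big(\E(Lu)^2\big)^{1/2}.
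\]
Let $-Lu$ tend to $\langle\theta,\X-a\rangle$ in $L^2$. Since $(1+p/6)^{-1}\le1-p/7$ on $[0,1]$, this proves \eqref{cov}.

Return to general $t$, still with regular $V_i$. Drive the Langevin diffusions of $\nu_z$ and $\nu_{z'}$ on $\mathcal S$ by the same Brownian motion, starting each in equilibrium. The pair is a Feller process with tight laws, so time averaging produces a stationary coupling $(\X,\X')$. The difference $D=\X-\X'$ satisfies
\[
\frac12\frac{d}{d\tau}|D|^2=-\sum_i\big(V_i'(X_i)-V_i'(X_i')\big)D_i+t\langle z-z'-D,D\rangle .
\]
Stationarity and \eqref{deriv} give
\begin{align}
\E\sum_i\big(V_i'(X_i)-V_i'(X_i')\big)D_i&=t\E\langle z-z'-D,D\rangle\notag\\
&\le t\E\langle z-z'-D,z-z'\rangle=\langle\nabla\Psi(z)-\nabla\Psi(z'),z-z'\rangle .\label{sync}
\end{align}
If instead $\X$ and $\X'$ are independent with law $\nu_z$, then
\begin{equation}\label{indep}
\E\big[\big(V_i'(X_i)-V_i'(X_i')\big)(X_i-X_i')\big]=2p_i\le2 .
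\end{equation}

For general $V_i$, regularize. Means and covariances converge. Along a subsequence the numbers $p_i,h_i\in[0,1]$ converge too, which gives \eqref{lev} and \eqref{cov}. The couplings are tight, so along a further subsequence they converge weakly, and we may realize this convergence almost surely.

In the limit, either the $i$th coordinate is constant on $\mathcal S$, or $X_i$ and $X_i'$ are almost surely points of differentiability of $V_i$ in $I_i$. Derivatives of convex approximations converge along any sequence tending to such a point. All summands on the left of \eqref{sync} and \eqref{indep} are nonnegative, so Fatou's lemma preserves both upper bounds. Now \eqref{mono} and Jensen's inequality turn \eqref{sync} into \eqref{means}. They turn \eqref{indep} into $w_i(\Sigma_{ii}/2)\le1/2$, which implies \eqref{var}.
\end{proof}

\subsection{Approximation properties}

We can now prove the main result.

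\begin{proposition}\label{prop:main}
Suppose that the inputs are independent and log-concave, with $\kappa_1<\infty$. For every integer $N$ with $d<N\le2d$,
\begin{equation}\label{main}
\sqrt{C_*(d)}\le\sqrt{\Lambda_N}+25\sqrt{\frac{\kappa_1N}{N-d}} .
\end{equation}
In particular, $C_*(d)\le1600\,\kappa_d$.
\end{proposition}

\begin{proof}
Fix a slice, and put $\eta=(N-d)/N\le1/2$ and $t=\eta/(2\kappa_1)$. By \eqref{lev} and \eqref{var}, at every point of $\mathcal S$,
\[
p_i\ge(1-\eta)(1-\tilde h_i),\qquad\tilde h_i=\min\Big\{1,\frac{h_i}{1-\eta}\Big\},\qquad\sum_i\tilde h_i\le\frac d{1-\eta}=N .
\]

Let $e$ be a unit vector parallel to $\mathcal S$. Let $S$ index its $N$ largest coordinates in absolute value, or all coordinates if $N\ge m$. Write $e=e_S+e_{S^c}$, and note that $S$ does not depend on the point of $\mathcal S$. Since $0\le\tilde h_i\le1$ and $\sum_i\tilde h_i\le N$, we have $\sum_i\tilde h_ie_i^2\le|e_S|^2$. Put $J=\I-t\Sigma$ and $\zeta=e^TJe$. Then \eqref{cov} gives
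\[
\zeta\ge\frac17\sum_ip_ie_i^2\ge\frac1{14}|e_{S^c}|^2 .
\]
Also $|Je|^2\le\zeta$, because $0\preceq J\preceq\I$. Hence
\begin{equation}\label{sparse}
\langle e_S,t\Sigma e\rangle=1-\zeta-|e_{S^c}|^2+\langle e_{S^c},Je\rangle\ge1-(15+\sqrt{14})\zeta\ge1-19\zeta .
\end{equation}

Take $z,z'\in\mathcal S$ with $z-z'=2se$, and set $b=\frac12\langle\nabla\Psi(z)-\nabla\Psi(z'),e\rangle\ge0$. By \eqref{deriv}, the integral of $\zeta$ along the segment from $z'$ to $z$ is $2b/t$, and the integral of $t\Sigma e$ is $a(z)-a(z')$. Integrating \eqref{sparse} therefore gives
\[
\tfrac12\big|(a(z)-a(z'))_S\big|\ge s-19b/t .
\]
Keeping only the coordinates in $S$ in \eqref{means}, we obtain
\[
\Omega_N\big((s-19b/t)_+^2\big)\le bs .
\]

Let $c=\sqrt{t/19}$ and $\delta=38c/t$. Suppose that $b\le c$ and $s>\delta$. Since $\Omega_N(q)/q$ is nondecreasing and $(s-\delta/2)^2\ge s(s-\delta)$,
\[
b\ge\frac{\Omega_N((s-\delta/2)^2)}s\ge\frac{(s-\delta/2)^2}{s}\cdot\frac{\Omega_N((s-\delta)^2)}{(s-\delta)^2}\ge\gamma_N(s-\delta).
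\]
Thus $b\ge\min\{c,\gamma_N(s-\delta)\}$ whenever $s>\delta$. Lemmas \ref{lem:comp} and \ref{lem:model}(b) yield
\[
\sqrt{C_P(e^{-\Psi})}\le\sqrt{\Lambda_N}+\frac2c+\delta=\sqrt{\Lambda_N}+\sqrt{304/t}.
\]

It remains to remove the noise. For a bounded locally Lipschitz $f$, let $\bar f(z)=\E_{\nu_z}f$. Then $\nabla\bar f(z)=t\Cov_{\nu_z}(f,\X)$. Using (T2) twice,
\[
|\nabla\bar f(z)|^2\le t\Var_{\nu_z}f\le\E_{\nu_z}|\nabla f|^2 .
\]
It follows that
\[
\Var_\nu f=\E\Var(f\mid Z)+\Var\bar f(Z)\le\big(1/t+C_P(e^{-\Psi})\big)\E_\nu|\nabla f|^2 .
\]
Truncation extends this to unbounded $f$. Hence $\sqrt{C_P(\nu)}\le\sqrt{\Lambda_N}+\sqrt{305/t}$. As $305/t=610\kappa_1N/(N-d)$, this proves \eqref{main}.

For the last claim take $N=2d$. Then $\Lambda_{2d}\le7\kappa_{2d}\le14\kappa_d$ and $\kappa_1\le\kappa_d$, while $(\sqrt{14}+25\sqrt2)^2<1600$.
\end{proof}

Inputs often become dependent because a prior has been updated by measurements or restricted by constraints. Each linear combination involved costs no more than one retained direction.

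\begin{proposition}\label{prop:dep}
Suppose that the density of $\X$ is proportional to $\exp(-\sum_iV_i(x_i)-H(\mathbf A^Tx))$, where $\mathbf A$ is an $m\times k$ matrix and $H:\R^k\to(-\infty,\infty]$ is convex. Compute $\kappa_N$ and $\Lambda_N$ from the $V_i$, and assume $\kappa_1<\infty$. Then, for $d+k<N\le2(d+k)$,
\[
\sqrt{C_*(d)}\le\sqrt{\Lambda_N}+25\sqrt{\frac{\kappa_1N}{N-d-k}} .
\]
In particular, $C_*(d)\le1600\,\kappa_{d+k}$.
\end{proposition}

\begin{proof}
Repeat the proof of Lemma \ref{lem:lev}, regularizing $H$ along with the $V_i$. On a needle, the new term is absorbed in the log-concave factor. By convexity it only adds a nonnegative term to $\E(Lu)^2$ in \eqref{boch}, and to the left side of \eqref{sync}. The one conclusion that changes is the sum of the leverages, which becomes
\[
\sum_ih_i=d+\E\langle U-\E U,\nabla H(U)\rangle,\qquad U=\mathbf A^T\X .
\]
By (T1), under the regularized $\nu_z$ the vector $U$ has density $e^{-H-H_0}$ on an affine space of dimension $k'\le k$, with $H_0$ finite and convex. Integration by parts gives $\E\langle U-\E U,\nabla H+\nabla H_0\rangle=k'$. The contribution of $H_0$ is nonnegative because $\nabla H_0$ is monotone. Thus $\sum_ih_i\le d+k$. The proof of Proposition \ref{prop:main} used $d$ only as an upper bound on this sum.
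\end{proof}

We next insert these constants into the bound for an estimated subspace. The matrix argument is the standard one for the excess risk of principal components; see \cite{RW}.

\begin{proposition}\label{prop:est}
Under the assumptions of Proposition \ref{prop:main} or \ref{prop:dep}, let $(\X,Y)$ be independent of $\tilde\M_n$. For every realization of $\tilde\M_n$ and every $g\in\mathcal H_{\mathcal Y}$,
\begin{multline*}
\big\|\E[g(Y)\mid\X]-\E[g(Y)\mid\tilde\W_1^T\X]\big\|_{L_2}^2\\
\le C_*(d)\,\|g\|_{\mathcal H_{\mathcal Y}}^2\Big(\sum_{i>d}\lambda_i+\min\Big\{\sqrt{2d}\,e_n,\ \frac{2e_n^2}{\lambda_d-\lambda_{d+1}}\Big\}\Big).
\end{multline*}
The second entry of the minimum is omitted if $\lambda_d=\lambda_{d+1}$.
\end{proposition}

\begin{proof}
Let $P=\W_1\W_1^T$ and $\tilde P=\tilde\W_1\tilde\W_1^T$. By \eqref{sub} and \eqref{dom}, the left side is at most $C_*(d)\|g\|^2(\sum_{i>d}\lambda_i+\mathcal E)$, where $\mathcal E=\tr(\bar\M(P-\tilde P))$. Since $\tilde P$ maximizes $\tr(\tilde\M_nQ)$ over orthogonal projections $Q$ of rank $d$,
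\[
\mathcal E\le\tr\big((\bar\M-\tilde\M_n)(P-\tilde P)\big)\le e_n\|P-\tilde P\|_F\le\sqrt{2d}\,e_n .
\]
In an eigenbasis of $\bar\M$,
\[
\mathcal E=\sum_{i\le d}\lambda_i(1-\tilde P_{ii})-\sum_{i>d}\lambda_i\tilde P_{ii}\ge\tfrac12(\lambda_d-\lambda_{d+1})\|P-\tilde P\|_F^2 .
\]
Combining the two displays gives $\mathcal E\le2e_n^2/(\lambda_d-\lambda_{d+1})$.
\end{proof}

Taking $e_n=0$ gives the bound for exact eigenvectors. Under \eqref{rate}, the estimation term is $O_p(n^{-2\varrho})$ with a gap, as in \cite{LG}, and $O_p(n^{-\varrho})$ without one.

\subsection{Optimality of the constant}

Lower bounds come from lines. Consider a line through $\prod_iI_i$ whose unit direction $e$ has at most $d+1$ nonzero coordinates. Let $\mu$ be the law on this line with density proportional to $\exp(-\sum_iV_i)$. Then
\begin{equation}\label{line}
C_*(d)\ge C_P(\mu).
\end{equation}
To see this, choose $d+1$ coordinates containing the support of $e$, and let $\B$ span the orthogonal complement of $e$ within them. Apply \eqref{sub} to $G(x)=\chi(\B^Tx)f(e^Tx)$, with $\chi$ and $f$ smooth and compactly supported. As $\chi$ is arbitrary, $f$ satisfies the Poincar\'e inequality with constant $C_*(d)$ under the conditional law of $e^T\X$ given $\B^T\X=u$, for almost every $u$. By log-concavity and dominated convergence, these laws are continuous in total variation on the interior of the support of $\B^T\X$. This proves \eqref{line}.

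\begin{proposition}\label{prop:order}
For independent, identically distributed log-concave inputs and all $1\le d<m$,
\[
\kappa_d/50\le C_*(d)\le1600\,\kappa_d ,
\]
including the case $\kappa_d=\infty$. For non-identical marginals with $\kappa_1<\infty$, the same bounds hold after adding a suitable linear function to each $V_i$, which leaves $\kappa_d$ unchanged.
\end{proposition}

\begin{proof}
Only the lower bound is needed. The function $\omega_i(r)/r$ is nondecreasing and superadditive, as one sees by splitting the interval $[x-r,x+r]$. Hence $\omega_i(r')\ge\frac12(r'/r)^2\omega_i(r)$ for $r'\ge r$. For any finite $c\in[0,\omega_i(r)]$, the affine function $q\mapsto\frac c2(q/r^2-1)$ therefore lies below $\omega_i(\sqrt q)$. This shows that
\begin{equation}\label{env}
\omega_i(r)\le w_i(3r^2).
\end{equation}

Fix $0<q<\kappa_d$ and $\epsilon>0$. We construct a line $x+sv$ such that $v$ has at most $d+1$ nonzero coordinates, $|v|^2\ge q/3$, and $\varphi(s)=\sum_iV_i(x_i+sv_i)$ is minimal at $0$ with $|\varphi'|\le2+\epsilon$ on $(-1,1)$.

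In the identically distributed case, put $r=\sqrt{q/(3d)}$. By \eqref{iid} and \eqref{env}, $\omega(r)\le1/d$. Let $j=\lfloor(d+1)/2\rfloor$, so that $d\le2j\le d+1$. Give $v$ exactly $j$ entries equal to $r$ and $j$ entries equal to $-r$, the others being zero. Let all $x_i$ equal a point that nearly attains the infimum defining $\omega(r)$. Then $\varphi$ is even and $|\varphi'|\le2j\omega(r)+\epsilon\le2+\epsilon$ on $(-1,1)$.

In the general case, take $q_i$ attaining $\Omega_d(q)$ and put $v_i=\sqrt{q_i/3}$. Then $\sum_i\omega_i(v_i)\le1$, so $x$ can be chosen to make $\varphi'$ vary by at most $2+\epsilon$ on $(-1,1)$. Subtract from $V_i$ the linear function of slope $V_i'(x_i)$. Now $\varphi$ is minimal at $0$. The new marginals can be normalized, since $\kappa_1<\infty$ forces $V_i$ to grow faster than linearly at each infinite end of $I_i$.

On this line, the density of $s$ is at most $(1-e^{-2})^{-1}+o(1)$ as $\epsilon\to0$. A density bounded by $K$ has variance at least $1/(12K^2)$. Testing \eqref{line} with arclength and letting $\epsilon\to0$, we obtain $C_*(d)\ge q(1-e^{-2})^2/36\ge q/50$.
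\end{proof}

Two characterizations follow for identically distributed inputs. By \eqref{env}, a finite constant exists in \eqref{sub} if and only if $\omega(r)>0$ for some $r$. By \eqref{iid}, a constant independent of both $d$ and $m$ exists if and only if $w(q)\ge\alpha q$ for some $\alpha>0$ and all $q$. This says that $V$ is uniformly convex. The classical sufficient condition is therefore also necessary within this class.

When the one-dimensional model is itself the law on a line, we obtain the leading constant. The class in (ii) below is familiar from correlation inequalities \cite{EMN}.

\begin{proposition}\label{prop:sharp}
Suppose that the inputs are independent and that either
\begin{enumerate}
\item[(i)] each $X_i$ is uniform on an interval, or
\item[(ii)] they have a common potential $V$ that is even, convex and $C^1$ on its interval, with $V'$ convex on the nonnegative part of that interval.
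\end{enumerate}
Then, for all $1\le d<m$,
\[
\Lambda_{d+1}\le C_*(d)\le\Lambda_{d+1}\Big(1+51\big(\kappa_1/\Lambda_{d+1}\big)^{1/3}\Big)^2 .
\]
\end{proposition}

\begin{proof}
In case (i), let $\ell_1\ge\dots\ge\ell_m$ be the lengths. Then $w_i$ is zero on $[0,\ell_i^2/4]$ and infinite beyond. For $N\le m$ it follows that
\begin{equation}\label{box}
\kappa_N=\frac14\sum_{i\le N}\ell_i^2,\qquad\Lambda_N=\frac1{\pi^2}\sum_{i\le N}\ell_i^2 .
\end{equation}

In case (ii), $V''$ is even and nondecreasing in $|x|$, so $\omega(r)=rV'(r)$ for positive $r$ in the interval. As a function of $q=r^2$, this has the nondecreasing derivative $\frac12(V'(r)/r+V''(r))$. Hence $w(r^2)=rV'(r)$ there, and $w(r^2)=\infty$ outside the closed interval. In particular $\kappa_1<\infty$. By \eqref{iid}, for $N\le m$,
\begin{equation}\label{diag}
\gamma_N(s)=\sqrt N\,V'(s/\sqrt N),\qquad\Lambda_N=N\Lambda(NV').
\end{equation}

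In both cases, $\Lambda_{d+1}$ is the Poincar\'e constant of the law along the main diagonal of the first $d+1$ inputs. The lower bound follows from \eqref{line}.

In both cases $\Lambda_N/N$ is also nonincreasing. This follows from \eqref{box} in case (i), and from \eqref{diag} and Lemma \ref{lem:model}(a) in case (ii), together with $\Lambda_N=\Lambda_m$ for $N>m$. Put $\epsilon=(\kappa_1/\Lambda_{d+1})^{1/3}$, which is less than $2$ by Lemma \ref{lem:model}(c). Take $N=d+\lceil\epsilon d/2\rceil$. Then $d<N\le2d$, $N/(d+1)\le1+\epsilon/2$ and $N/(N-d)\le4/\epsilon$. Proposition \ref{prop:main} gives $\sqrt{C_*(d)/\Lambda_{d+1}}\le1+\epsilon/4+50\epsilon$.
\end{proof}

Finally, $C_*(d)$ is exactly the best constant in the eigenvalue bound, even if the eigenvectors are replaced by the best possible subspace. Write $R_G(\B)$ for the left side of \eqref{sub}.

\begin{proposition}\label{prop:any}
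For every $0<c<C_*(d)$ there is a bounded deterministic simulator $G$ such that
\[
\min_{\B}R_G(\B)>c\sum_{i>d}\lambda_i ,
\]
where the $\lambda_i$ are the eigenvalues of $\E[\nabla G\nabla G^T]$.
\end{proposition}

\begin{proof}
By truncation, there are a matrix $\B_0$ and a bounded $G_1$ with $R_{G_1}(\B_0)>c\,\mathcal D(G_1)$, where $\mathcal D(G)=\E|(\I-\B_0\B_0^T)\nabla G|^2$. Put $U=\B_0^T\X$, and take a small ball $\mathcal O$ in the interior of its support. Let $\chi:\R^d\to[0,1]$ be smooth, zero on $\mathcal O$ and one outside the doubled ball. If $\mathcal O$ is small enough, then $G_0=\chi(U)G_1$ still satisfies $R_{G_0}(\B_0)>c\,\mathcal D(G_0)$. Let $\psi\ne0$ be smooth and supported in $\mathcal O$, and set $G=G_0+K\psi(U)$. For every $K>0$,
\[
\sum_{i>d}\lambda_i\le\mathcal D(G)=\mathcal D(G_0).
\]

For bounded measurable $f$ and a measurable set $\mathcal A$, the quantity
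\[
R(f,\mathcal A,\B)=\inf_h\E\big[(f(\X)-h(\B^T\X))^2\,1_{\mathcal A}(\X)\big]
\]
is continuous in $\B$. Indeed, we may restrict to $|h|\le\|f\|_\infty$, nearby matrices $\B$ differ by a rotation close to the identity, and rotations act continuously on $L^1(\R^m)$.

Take $\mathcal A=\{x:\B_0^Tx\notin\mathcal O\}$. Then $R_G(\B)\ge R(G_0,\mathcal A,\B)$, and the right side equals $R_{G_0}(\B_0)$ at $\B_0$. So $R_G(\B)>c\,\mathcal D(G_0)$ for all subspaces in an open neighborhood of $\spans(\B_0)$ that does not depend on $K$.

The gradients of $\psi$ span $\R^d$, since $\psi$ is nonzero with compact support. Hence $R_{\psi(U)}(\B)=0$ only if $\spans(\B)=\spans(\B_0)$. By compactness, $R_{\psi(U)}$ has a positive lower bound outside the neighborhood. There $\sqrt{R_G(\B)}\ge K\sqrt{R_{\psi(U)}(\B)}-\|G_0\|_\infty$, and a large $K$ completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

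\subsection{Study 1: exponential-power inputs}

Let each input have density proportional to $\exp(-|x|^p)$, and let $c_p$ be the Poincar\'e constant of this one-dimensional law. For $1\le p<2$ we have $\omega\equiv0$, so \eqref{sub} holds with no finite constant. For $p=2$ the inputs are Gaussian and $C_*(d)=1/2$.

For $p>2$, scaling in \eqref{diag} gives $\Lambda_N=c_pN^{1-2/p}$. Proposition \ref{prop:sharp} then yields
\[
C_*(d)=c_p\,d^{1-2/p}\Big(1+O\big(d^{-(1-2/p)/3}\big)\Big),
\]
uniformly in $m>d$. Every growth exponent between $0$ and $1$ therefore occurs. Lighter tails give a faster growth of the constant, although the Poincar\'e constant of the joint law is $c_p$ in every dimension.

\subsection{Study 2: inputs specified by ranges}

When only a range is given for each input, uniform laws are the usual choice. Let the ranges have lengths $\ell_1\ge\dots\ge\ell_m$, and put $D^2=\ell_1^2+\dots+\ell_{d+1}^2$. By \eqref{box} and Proposition \ref{prop:sharp},
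\[
\frac{D^2}{\pi^2}\le C_*(d)\le\frac{D^2}{\pi^2}\Big(1+O\big((\ell_1/D)^{2/3}\big)\Big),
\]
with a universal implied constant. To leading order, the Payne--Weinberger bound thus holds with its sharp factor $\pi^{-2}$ and with the diameter computed from the $d+1$ widest ranges only. On the unit cube, $C_*(d)=d/\pi^2+O(d^{2/3})$ for all $m>d$.

\section{Discussion}\label{sec:dis}

The constant in the error bounds of \cite{LG} is controlled by the convexity of the marginal potentials and by the number of retained directions. When eigenvalues are used to certify a choice of $d$, their tail sum should be multiplied by $C_*(d)$. Proposition \ref{prop:any} shows that this factor cannot be reduced in general, and Propositions \ref{prop:order} and \ref{prop:sharp} evaluate it. The bounds concern the reduction alone; the error of the emulator fitted on the reduced inputs must be added.

Several questions remain. We have not improved the sampling exponent in \eqref{rate}, although any better estimate of $\bar\M$ can be inserted into Proposition \ref{prop:est}. The numerical constants are not optimized and are large for small $d$. We do not know whether $C_*(d)=\Lambda_{d+1}$ holds exactly in the setting of Proposition \ref{prop:sharp}, which would give $(d+1)/\pi^2$ on the unit cube. For other identically distributed log-concave inputs we have determined the order of $C_*(d)$, but not its leading constant.

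\end{document}
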